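\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title[Non-asymptotic log-det rank minimization]{Non-Asymptotic Log-Det Rank Minimization at the Exact Measurement Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kr\"amer proved that limits, for $\gamma\searrow0$, of global minimizers of $\log\det(XX^T+\gamma I)$ on an affine set have minimal rank. His theorem does not say how small $\gamma$ has to be. We show that for Gaussian measurements of an $n\times m$ matrix of rank $r$, an inverse polynomial value suffices, even with only $d+1$ measurements, where $d=r(n+m-r)$. The rank may be proportional to the matrix size. Below that value, the global minimizer is unique and its error is $\mathcal O(\gamma)$ with a polynomial constant. Noise and deviations from low rank are likewise amplified only polynomially. In contrast, rank constrained least squares can be misled by exponentially small noise at the same number of measurements. With $d-k$ measurements and moderate $k$, the squared relative error is still at most $(k+1)/d$, up to a logarithm. The proofs use that the product of singular values, which the log-det objective penalizes, also governs the volume element of the rank $r$ manifold.
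\end{abstract}
\maketitle

\section{Introduction}
Let $\cL:\R^{n\times m}\to\R^\ell$ be linear, $n\le m$, and let $y$ lie in its image. Affine rank minimization (ARM) asks for a matrix of least rank in $\cL^{-1}(y)$. The log-det approach \cite{FHB,MF} replaces the rank with
\[
 f_\gamma(X):=\log\det(XX^T+\gamma I)=\sum_{i=1}^n\log(\sigma_i(X)^2+\gamma),\qquad\gamma>0,
\]
and lets $\gamma$ decrease. We ask how far it has to decrease before the global minimizers reveal the solution. Our setting is $y=\cL(X_0)$, where $X_0$ is a fixed matrix of rank $r$ and $\cL$ is \emph{Gaussian}, that is, its matrix has independent standard normal entries. The number of degrees of freedom is
\[
 d:=r(n+m-r).
\]

\subsection{Approaches to recovery and their thresholds}
Nuclear norm minimization recovers $X_0$ from about $3d$ Gaussian measurements \cite{CRPW}, and it is stable once $\ell$ is a sufficient multiple of $d$ \cite{CP}. Nonconvex methods have been observed to work much closer to $\ell=d$ \cite{XW,Kr21}. For rank minimization itself, $\ell=d+1$ suffices. Eldar, Needell and Plan \cite{ENP} proved this for square matrices, and Breiding, Gesmundo, Micha{\l}ek and Vannieuwenhoven \cite{BGMV} for generic points of arbitrary varieties. The latter also study local condition numbers, which describe infinitesimal perturbations.

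Li, Lee and Bresler \cite{LLB} derive stability near the dimension count from covering numbers. An argument of this kind weighs a net of size $(C/\varepsilon)^d$ against a probability $(C\varepsilon)^\ell$. At $\ell=d+1$, it is informative only for tolerances $\varepsilon$ that are exponentially small in $d$.

\subsection{Asymptotic versus finite smoothing}
Kr\"amer \cite[Theorem 2.4]{Kr21} showed the following. Suppose that $r$ is the least rank in $\cL^{-1}(y)$ and that global minimizers $X_\gamma$ of $f_\gamma$ on this set converge for $\gamma\searrow0$. Then the limit has rank $r$ and minimizes
\[
 \Pi(X):=\sigma_1(X)\cdots\sigma_r(X)
\]
among the feasible matrices of that rank. Moreover, $\sigma_{r+1}(X_\gamma)^2=\mathcal O(\gamma)$. The journal version \cite{Kr25} also discusses divergent minimizers and shows that Schatten-$p$ functions admit no comparable statement.

The experiments in \cite[Section 5]{Kr21} exhibit recovery from $d+1$ Gaussian measurements. However, the theorem gives no information at any particular $\gamma>0$, and it leaves open whether exponentially small values are needed. We are not aware of an earlier polynomial bound in this regime.

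\subsection{Contributions and organization}
Suppose that $r<n$ and that $r/m$ stays away from $1$. Let $\kappa=(m/\delta)^C$ for a constant $C$. The first three statements below form our main result, Theorem~\ref{main}, and each holds with probability at least $1-\delta$.
\begin{itemize}
\item For $\ell\ge d+1$ and all $\gamma\le\sigma_r(X_0)^2/\kappa^2$, the global minimizer is unique and
\[
 \|X_\gamma-X_0\|_F\le\kappa\gamma/\sigma_r(X_0).
\]
Convergence is thus a conclusion, and $\sigma_{r+1}(X_\gamma)^2=\mathcal O(\gamma^2)$. The essential point is that both the range of $\gamma$ and the constant are polynomial. The count $d+1$ is optimal (Proposition~\ref{sharp}).
\item For $\ell\ge d+1$, the error is at most $\kappa\sqrt\gamma$ even for noisy data, approximately low rank matrices and approximate minimizers.
\item For $\ell=d-k$ with $(k+1)\log\kappa\le m$, all minimizers in the same range of $\gamma$ have squared relative error at most $(k+1)\log(\kappa)/d$.
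\item Section~\ref{sec:vol} bounds the volume of the set of rank $r$ matrices on which $\Pi$ is small. Section~\ref{sec:count} turns volumes into probabilities without the exponential loss of a net. Section~\ref{sec:min} combines both to prove the theorem.
\end{itemize}

\subsection{Spurious near-solutions}
The polynomial bounds cannot be derived from a lower isometry estimate on the rank $r$ matrices, as the following shows. The proof is in Appendix~\ref{app}.

\begin{proposition}\label{spurious}
Let $n=m$, $r=1$, $\ell=d+1=2n$ and $y=\cL(X_0)$. With probability tending to $1$ as $n\to\infty$, there is a rank one matrix $Z$ with
\[
 \langle Z,X_0\rangle=0\qquad\text{and}\qquad\|\cL(Z)-y\|\le e^{-n/50}\|y\|.
\]
\end{proposition}

An exponentially small perturbation of $y$ therefore makes $Z$ an exact solution of the rank constrained least squares problem. We will see that such near-solutions have a larger value of $\Pi$ than $X_0$, which is why $f_\gamma$ rejects them.

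\subsection{Notation}\label{sec:not}
We fix $\beta\in(0,1)$ and assume
\begin{equation}\label{dims}
 1\le r<n\le m,\qquad b:=m-r\ge\beta m .
\end{equation}
Then $m<d<m^2$ and $d\le2rm$. Positive constants $C,c$ depend only on $\beta$ and may change from line to line. The parameter $M\ge m$ is assumed to exceed a sufficiently large constant $M_0(\beta)$. Until Section~\ref{sec:main}, we suppose
\[
 d-b/12\le\ell\le d+1,\qquad k:=\max(d-\ell,0),
\]
so that $d/2\le\ell\le M^2$.

We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the operator norm and $\omega_d$ for the volume of the unit ball in $\R^d$. The manifold of matrices of rank exactly $r$ is $\cM$, with its $d$-dimensional volume $dZ$. Its tangent space at $Z$ is $T_Z$, with orthogonal projector $P_Z$. By rotation invariance, we may assume
\[
 X_0=\diag(\Sigma,0),\qquad\Sigma=\diag(s_1,\dots,s_r),\qquad s_1\ge\dots\ge s_r>0 .
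\]

We freely use Gaussian and spherical concentration, Bernstein's inequality, and the bound $\PP(\|G\|_2>\sqrt{p}+\sqrt{q}+x)\le e^{-x^2/2}$ for standard Gaussian $p\times q$ matrices \cite{Ver}. For $\lambda\le\rho$, the matrices of rank at most $j$ and norm at most $\rho$ contain a $\lambda$-net of size $(C\rho/\lambda)^{Cjm}$. This follows from \cite[Lemma 3.1]{CP} after discretizing the norm.

\section{Volume structure of the rank $r$ manifold}\label{sec:vol}
We first record two local facts. Let $Z_0\in\cM$ with $\sigma_r(Z_0)\ge\eta$. In its singular bases, $Z_0=\diag(\Sigma',0)$, and $T_{Z_0}$ consists of the block matrices $H$ with $H_{22}=0$. For $H\in T_{Z_0}$ with $\|H\|\le\eta/2$, there is exactly one normal vector $\mathfrak n(H)$ with $Z_0+H+\mathfrak n(H)\in\cM$, namely the block $H_{21}(\Sigma'+H_{11})^{-1}H_{12}$. We have
\begin{equation}\label{curv}
 \|\mathfrak n(H)\|\le\|H\|^2/\eta,\qquad\|P_Z-P_{Z_0}\|_2\le2\|Z-Z_0\|/\eta\quad(Z\in\cM).
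\end{equation}
For the second bound, let $Q$ project onto the complement of the column space of $Z$. Then $\|QZ_0Z_0^+\|_2=\|Q(Z_0-Z)Z_0^+\|_2\le\|Z-Z_0\|/\eta$, and the row spaces are treated in the same way.

\subsection{Distance preserving coordinates}
The following construction does not use $n\le m$, and we will also apply it after transposition. So let $p\in\{n,m\}$ be the number of rows and $p'=n+m-p$ the number of columns. Let $A\in\R^{(p-r)\times r}$, and let $B=(B_1,B_2)\in\R^{r\times p'}$ with $B_1$ square. Whenever $S:=A\Sigma^{-1}$ satisfies $\|S\|_2<1$, put
\[
 K:=(I-S^TS)^{1/2},\qquad U:=\begin{pmatrix}K\\S\end{pmatrix},\qquad R:=U^TX_0+B,\qquad Z:=UR .
\]
The columns of $U$ are orthonormal, and
\begin{equation}\label{blocks}
 Z-X_0=UB-(I-UU^T)X_0=\begin{pmatrix}-S^TS\Sigma+KB_1&KB_2\\S(K\Sigma+B_1)&SB_2\end{pmatrix}.
\end{equation}

\begin{lemma}\label{coord}
Up to null sets, $(A,B)\mapsto Z$ is a bijection from $\{\|S\|_2<1\}\subset\R^d$ onto $\cM$. It satisfies
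\[
 \|Z-X_0\|^2=\|A\|^2+\|B\|^2,\qquad dZ=\Big(\frac{\Pi(Z)}{\Pi(X_0)}\Big)^{p-r}\frac{dA\,dB}{\det K}.
\]
\end{lemma}

Up to normalization, $1/\det K$ is the classical density of a block of a random orthogonal matrix \cite[Chapter 7]{Eat}. We include the calculation.

\begin{proof}
By polar decomposition, almost every $r$-dimensional subspace of $\R^p$ has a unique orthonormal basis matrix whose top block is positive definite. This gives the bijection. The two terms in the middle of \eqref{blocks} have orthogonal column spaces, and
\begin{equation}\label{gram}
 X_0^T(I-UU^T)X_0=\diag(A^TA,0).
\end{equation}
This proves the norm identity.

Complete $U$ to an orthogonal matrix through $U_\perp^T=(-S,(I-SS^T)^{1/2})$. For variations, $U^T\dot Z$ equals $\dot B$ plus terms linear in $\dot A$, while $U_\perp^T\dot Z=(U_\perp^T\dot U)R$. Since $\det(RR^T)=\Pi(Z)^2$, it remains to show that the map $\dot S\mapsto U_\perp^T\dot U$ has determinant $1/\det K$.

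By orthogonal invariance, take $S$ diagonal with entries $\sin\theta_i$. Set $\theta_i=0$ beyond the diagonal and $c_i=\cos\theta_i$. Differentiating $K^2=I-S^TS$ gives
\[
 (U_\perp^T\dot U)_{ij}=\frac{(1+c_ic_j)\dot S_{ij}+\sin\theta_i\sin\theta_j\,\dot S_{ji}}{c_i+c_j}.
\]
Each pair of entries $(i,j),(j,i)$ with $i\ne j$ contributes the determinant $1$, and so does each entry without a transposed partner. The entry $(i,i)$ contributes $1/c_i$.
\end{proof}

\subsection{Volume bounds}
Apart from the factor $1/\det K$, Lemma~\ref{coord} says that the set $\{\Pi\le\Pi(X_0)\}$ has at most Euclidean volume growth around $X_0$. To control that factor, let $N(S):=(\det K)^{-3/2}$ if $\|S\|_2<1$, and $N(S):=0$ otherwise. For a radius $t>0$, define
\[
 v:=\frac t{\sqrt d},\quad w_i:=\frac{bv^2}{s_i^2},\quad w(t):=\sum_{i=1}^r\min(1,w_i),\quad\vartheta(t):=\min\Big(1,\frac{s_r}v\Big)^{1/6}.
\]
We write $\EE_v$ for the expectation when $A$ and $B$ have independent $\mathcal N(0,v^2)$ entries.

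\begin{lemma}\label{moments}
\textup{(i)} If the rows of $S$ are independent copies of a centered nondegenerate Gaussian vector, then $\EE N\le\EE N^{7/6}\le(Cm)^r$.

\textup{(ii)} For $p=m$, we have $\EE_vN\le C\exp(C\sqrt m\,w(t))$.
\end{lemma}

\begin{proof}
(i) After a rotation from the right, the columns are independent and isotropic. Let $S'$ consist of some of them, with $\|S'\|_2<1$. Appending a column $z$ multiplies $\det(I-S'S'^T)$ by $1-x$, where $x=z^T(I-S'S'^T)^{-1}z$. The norm stays below $1$ exactly if $x<1$. Given $S'$ and the direction of $z$, the variable $x$ is a multiple of $\chi^2_{p-r}$. Its density $g$ therefore obeys $xg(x)\le C\sqrt m$. Splitting at $x=1/2$ gives
\begin{equation}\label{column}
 \EE\big[(1-x)^{-7/8}\mathbf 1_{x<1}\mid S'\big]\le Cm .
\end{equation}
Now iterate over the columns.

(ii) By (i), we may assume that $m$ is large. Column $i$ has independent entries of variance $w_i/b$. Let $S'$ consist of the columns with $w_i\le m^{-1/4}$. There are at most $m^{1/4}w(t)$ others, and by \eqref{column} they contribute a factor of at most $\exp(C\sqrt m\,w(t))$.

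If $\|S'\|_2\le1/2$, then $N(S')\le\exp(\|S'\|^2)$, and the latter has expectation at most $e^{2w(t)}$. The event $\|S'\|_2>1/2$ has probability at most $\exp(-cm^{5/4})$. By (i) and H\"older's inequality, its contribution to $\EE N(S')$ is at most $(Cm)^m\exp(-cm^{5/4})\le C$.
\end{proof}

For measurable $\phi:\cM\to[0,1]$, put $I_t(\phi):=(\omega_dt^d)^{-1}\int_\cM\phi\,dZ$.

\begin{corollary}\label{volume}
Let $E$ have rank at most $j$, with $\|E\|\le3t$. Suppose that $\phi(Z)=0$ unless
\[
 \|Z+E-X_0\|\le t(1+4M^{-2})\qquad\text{and}\qquad\Pi(Z)\le\varrho\,\Pi(X_0).
\]
Then, for either choice of $p$,
\begin{equation}\label{vol1}
 I_t(\phi)\le M^{C(j+1)m}\varrho^{p-r}\vartheta(t).
\end{equation}
If $E=0$, then also
\begin{equation}\label{vol2}
 I_t(\phi)\le CM\varrho^{p-r}\vartheta(t)\,(\EE_vN)^{2/3}\,\big(\EE_v[\phi(Z)^6\mathbf 1_{\|S\|_2<1}]\big)^{1/6}.
\end{equation}
\end{corollary}

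\begin{proof}
Let $\mathcal R$ be the row space of $E$, and let $\mathcal R'\subset\R^r$ be its projection to the first $r$ coordinates. Let $Q$ and $Q'$ project onto their orthogonal complements. Since $\mathcal R'^\perp\times\{0\}\subset\mathcal R^\perp$, equations \eqref{blocks} and \eqref{gram} give
\[
 \|AQ'\|^2+\|BQ\|^2\le\|(Z-X_0)Q\|^2\le\|Z+E-X_0\|^2 .
\]
On the support of $\phi$, we also have $\|A\|^2+\|B\|^2\le25t^2$.

Give the rows of $A$ and $B$ independent centered Gaussian laws with covariances $v^2Q'+t^2(I-Q')$ and $v^2Q+t^2(I-Q)$, respectively. At most $jp$ directions in $\R^d$ have variance $t^2$. As $d\le M^2$, the density on the support of $\phi$ is at least
\[
 c\,d^{-jp/2}(2\pi ev^2)^{-d/2}\ge c\,M^{-jp-1}(\omega_dt^d)^{-1},
\]
by Stirling's formula. Lemma~\ref{coord} now yields
\[
 I_t(\phi)\le CM^{jp+1}\varrho^{p-r}\,\EE[N^{2/3}\phi].
\]
The condition $\|S\|_2<1$ forces $|A_{1r}|<s_r$, so its probability is at most $\vartheta(t)^6$. H\"older's inequality with exponents $3/2,6,6$ gives \eqref{vol2}. Together with Lemma~\ref{moments}(i), it also gives \eqref{vol1}.
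\end{proof}

\section{Counting near-solutions}\label{sec:count}
\subsection{A first moment bound}
The next lemma is a version of the Kac--Rice bound (see \cite{AW}) for approximate zeros. We regularize the Jacobian, so that no transversality is needed.

\begin{lemma}\label{count}
Let $0<\eta\le t$ and $W\in\R^{n\times m}$. Let $\Omega\subset\cM$ be a compact set on which
\[
 \sigma_r(Z)\ge\eta,\qquad\big|\|Z-W\|-t\big|\le2tM^{-2},
\]
and let $\Omega^+$ be its $\eta M^{-5}$-neighborhood in $\cM$. Let $\cG$ be an event on which $\|\cL\|_2\le M^2$. Put
\[
 \tau:=\eta M^{-7},\qquad\tau':=\tau(1+2M^{-2}),\qquad\psi(Z):=\PP\big(\cG\mid\|\cL(Z-W)\|\le\tau'\big).
\]
Then
\[
 \PP\big(\cG\text{ and }\exists Z\in\Omega:\|\cL(Z-W)\|\le\eta M^{-9}\big)\le C\,(\tau/t)^{\ell-d}\,I_t\big(\mathbf 1_{\Omega^+}\sqrt\psi\big).
\]
\end{lemma}

\begin{proof}
For a linear map $J$ into $\R^\ell$, let $\Delta(J):=\prod_i(1+M^2\sigma_i(J)^2)^{1/2}$. Since $\ell\le M^2$, a perturbation of $J$ of operator norm at most $M^{-3}$ changes $\log\Delta(J)$ by at most $1$. Consider
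\[
 \Xi:=\mathbf 1_\cG\int_{\Omega^+}\Delta(\cL P_Z)\,\mathbf 1_{\|\cL(Z-W)\|\le\tau'}\,dZ .
\]

\emph{Lower bound.} Suppose that $\cG$ holds and that $Z_0\in\Omega$ satisfies $\|\cL(Z_0-W)\|\le\eta M^{-9}$. The ellipsoid
\[
 \{H\in T_{Z_0}:\|H\|^2+M^2\|\cL H\|^2\le M^2\tau^2\}
\]
has volume $\omega_d(M\tau)^d/\Delta(\cL P_{Z_0})$. Its image under $H\mapsto Z=Z_0+H+\mathfrak n(H)$ has at least this volume. By \eqref{curv}, $\|\mathfrak n(H)\|\le\eta M^{-12}$ and $\|Z-Z_0\|\le2\eta M^{-6}$. Hence $Z\in\Omega^+$,
\[
 \|\cL(Z-W)\|\le\eta M^{-9}+\tau+\eta M^{-10}\le\tau',\qquad\|\cL P_Z-\cL P_{Z_0}\|_2\le M^{-3}.
\]
It follows that $\Xi\ge e^{-1}\omega_d(M\tau)^d$.

\emph{Expectation.} Fix $Z\in\Omega^+$ and put $H=Z-W$. Bounding the Gaussian density by its maximum gives
\[
 \PP(\|\cL H\|\le\tau')\le\omega_\ell(2\pi)^{-\ell/2}(\tau'/\|H\|)^\ell\le C\omega_\ell(2\pi)^{-\ell/2}(\tau/t)^\ell .
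\]
Let $Q$ project onto $H^\perp$. Then $\cL Q$ is independent of $\cL H$. On the above event, $\|\cL-\cL Q\|_2\le M^{-3}$, and so $\Delta(\cL P_Z)\le e\,\Delta(\cL QP_Z)$.

Take an orthonormal basis of $T_Z$. Because $Q$ is a contraction, each $i\times i$ principal minor of the Gram matrix of $\cL Q|_{T_Z}$ has expectation at most $\ell(\ell-1)\cdots(\ell-i+1)\le\ell!$. Thus
\[
 \EE\,\Delta(\cL QP_Z)^2\le\ell!\,(1+M^2)^d\le e\,\ell!\,M^{2d}.
\]
By the duplication formula,
\[
 \omega_\ell^2(2\pi)^{-\ell}\,\ell!=\frac{\Gamma((\ell+1)/2)}{\sqrt\pi\,\Gamma(\ell/2+1)}\le1 .
\]
Fubini's theorem and the Cauchy--Schwarz inequality, applied conditionally on $\|\cL H\|\le\tau'$, give $\EE\,\Xi\le CM^d(\tau/t)^\ell\int_{\Omega^+}\sqrt\psi\,dZ$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Restriction to typical operators}
The factor $\EE_vN$ in \eqref{vol2} is not polynomially bounded by Lemma~\ref{moments}. We compensate for it by the usual device of restricting a first moment to a typical event. The block $-S^TS\Sigma$ in \eqref{blocks} correlates $Z-X_0$ with a fixed direction, and an operator that nearly annihilates $Z-X_0$ must be atypical in that direction.

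\begin{lemma}\label{typical}
There is an event $\cG$, depending on $\cL$ and on independent auxiliary randomness, with $\PP(\cG)\ge1-M^{-2}$ and $\|\cL\|_2\le M^2$ on $\cG$, such that the following holds. For all $t>0$ and $0<\tau'\le tM^{-6}$, the function $\psi(Z)=\PP(\cG\mid\|\cL(Z-X_0)\|\le\tau')$ satisfies, in the coordinates with $p=m$,
\[
 \EE_v\big[\psi(Z)\,\mathbf 1_{\|S\|_2<1}\,\mathbf 1_{\|Z-X_0\|\le2t}\big]\le M^{C(k+1)}e^{-cm\,w(t)} .
\]
\end{lemma}

\begin{proof}
\emph{The event.} For $1\le q\le r$, let $Y_q\in T_{X_0}$ be the normalization of $\diag(s_1^{-1},\dots,s_q^{-1},0)$. Let $D_0:=k+C_1\log M$. For each $q$ and each integer $D\in[D_0,\ell]$, choose a uniformly random subspace $F_{q,D}\subset T_{X_0}\cap Y_q^\perp$ of dimension $\ell-D$, independently of $\cL$. Let $\cG$ be the event that $\|\cL\|_2\le M^2$ and
\begin{equation}\label{good}
 \dist(\cL Y_q,\cL F_{q,D})\ge(1-c_0/8)\sqrt D\qquad\text{for all }q,D .
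\end{equation}
The constant $c_0\in(0,1)$ is determined below and does not depend on $C_1$. Each distance has the law $\chi_D$. Hence $\PP(\cG)\ge1-M^{-2}$ if $C_1$ is large.

\emph{Choice of $q$ and $D$.} Fix $t$. Let $q$ be the number of indices with $w_i\le2$, and put $u:=\sum_{i\le q}w_i$. Then $w(t)\le u+(r-q)$. Each column $S_i$ with $i>q$ has norm below $1$ with probability at most $e^{-cb}$. If $r-q\ge u$, this already proves the claim.

So assume $r-q<u$, whence $w(t)\le2u$. Put $D:=\lceil bu/4\rceil$, which is at most $\lceil br/2\rceil\le d/2\le\ell$. If $D<D_0$, then $m\,w(t)\le C(k+1)\log M$ and the claim is trivial. Otherwise, $2D\le bu\le4D$, and we abbreviate $Y=Y_q$, $F=F_{q,D}$ and $H=Z-X_0$.

\emph{Geometry of $H$.} We work on the set where $\|S\|_2<1$ and $\|H\|\le2t$. The estimates in this paragraph hold outside a set of $(A,B,F)$ of probability at most $Ce^{-cD}$. By Bernstein's inequality, $u/2\le\sum_{i\le q}\|S_i\|^2\le2u$, and therefore $\|S\|^2\le3u$. By \eqref{blocks},
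\[
 \langle Y,H\rangle=-v\sqrt{b/u}\,\sum_{i\le q}\|S_i\|^2+g,
\]
where, given $A$, the variable $g$ is centered Gaussian with variance at most $v^2$. Hence $|\langle Y,H\rangle|\ge v\sqrt D/4$. The component of $H$ normal to $T_{X_0}$ is $SB_2$, and Gaussian concentration gives
\[
 \|SB_2\|\le v(\sqrt m\,\|S\|+\sqrt D)\le Cv\sqrt D .
\]
The complement of $F$ in $T_{X_0}\cap Y^\perp$ is uniformly random, of dimension $d-1-\ell+D\le2D$. The component of $H$ in it has norm at most $C\|H\|\sqrt{D/d}\le Cv\sqrt D$. If $H'$ denotes the projection of $H$ onto $F^\perp$, we obtain
\[
 \langle Y,H'\rangle^2=\langle Y,H\rangle^2\ge c_0\|H'\|^2
\]
with a constant $c_0=c_0(\beta)$.

\emph{Conditional probability.} Fix such $H$ and $F$. Write $Y=Y'+\alpha H'$ with $Y'\perp H'$. Then $\|Y'\|^2\le1-c_0$ and $|\alpha|\le|\langle Y,H\rangle|^{-1}\le4/v$, so $|\alpha|\tau'\le1$. The matrix $Y'$ is orthogonal to both $F$ and $H$. Thus $\cL Y'$ is independent of $(\cL|_F,\cL H)$.

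Modulo $\cL F$, we have $\cL Y=\cL Y'+\alpha\cL H$. Given $\|\cL H\|\le\tau'$, the distance in \eqref{good} is therefore stochastically dominated by $\sqrt{1-c_0}\,\chi_D+1$. Consequently, $\cG$ has conditional probability at most $e^{-cD}$. The conditioning does not affect the law of $F$, and $D\ge cm\,w(t)$. Averaging over $(A,B,F)$ proves the claim.
\end{proof}

\section{Global minimizers at finite smoothing}\label{sec:min}
We treat exact and noisy problems together.

\begin{definition}
A pair $(X,\gamma)\in\R^{n\times m}\times(0,\infty)$ is \emph{admissible} if $\|\cL(X-X_0)\|\le M^3\sqrt\gamma$ and
\begin{equation}\label{adm}
 \prod_{i\le r}\big(\sigma_i(X)^2+\gamma\big)\prod_{i>r}\Big(1+\frac{\sigma_i(X)^2}\gamma\Big)\le e^{2/m}\,\Pi(X_0)^2 .
\end{equation}
\end{definition}

The left side of \eqref{adm} equals $\gamma^{r-n}\exp f_\gamma(X)$. In particular, for $\gamma\le s_r^2/m^2$, every feasible $X$ with $f_\gamma(X)\le f_\gamma(X_0)$ yields an admissible pair.

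\subsection{Exclusion of distant points}

\begin{proposition}\label{shell}
There are constants $a'\ge29$ and $C_2\ge1$, depending only on $\beta$, with the following property. Let $t>0$, and suppose that $\ell=d+1$ or $m\,w(t)\ge C_2(k+1)\log M$. Let $\cG$ be as in Lemma~\ref{typical}. The probability that $\cG$ holds and some admissible pair satisfies
\[
 t\le\|X-X_0\|\le t(1+M^{-2}),\qquad\sqrt\gamma\le tM^{-a'},
\]
is at most $3\vartheta(t)M^{-6}$.
\end{proposition}

\begin{proof}
We will choose an integer $a\ge16$, and afterwards $a'\ge a+13$ and $C_2$. The constants $C,c$ below do not depend on these choices.

In each of three cases, we select a scale $\lambda\in[\sqrt\gamma,tM^{-a}]$ and set $\eta=\lambda M^{13}$. We then find $Z\in\cM$ and a matrix $E$ from a deterministic finite set such that
\[
 \sigma_r(Z)\ge\eta,\qquad\|X-Z-E\|\le M\lambda .
\]
For $W=X_0-E$, this implies on $\cG$ that
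\[
 \|\cL(Z-W)\|\le2M^3\lambda\le\eta M^{-9},\qquad\big|\|Z-W\|-t\big|\le2tM^{-2}.
\]
So Lemma~\ref{count} applies. We take $\Omega$ to be the set of all $Z$ that satisfy its hypotheses and the bounds on singular values found in the respective case. Passing to $\Omega^+$ increases each of $\sigma_1,\dots,\sigma_r$ by a factor of at most $1+M^{-5}$, and hence $\Pi$ by a factor of at most $e^{1/m}$. Let $X_r$ denote a best approximation of $X$ of rank at most $r$.

\smallskip
\emph{Case 1: $\sigma_r(X)\ge tM^{-a}$ and $\sigma_{r+1}(X)\le tM^{-a-13}$.}
Take $\lambda=tM^{-a-13}$, $Z=X_r$ and $E=0$. By \eqref{adm}, $\Pi(Z)\le e^{1/m}\Pi(X_0)$. We use \eqref{vol2} with $p=m$ and $\varrho=e^{2/m}$, together with Lemmas~\ref{moments}(ii) and~\ref{typical}. The probability of this case is at most
\[
 \vartheta(t)\,M^{(a+7)(d-\ell)+C(k+1)}\exp\big((C\sqrt m-cm)\,w(t)\big).
\]
The term $C\sqrt m$ can be dropped after adjusting the constants. Indeed, it is dominated by $cm$ for large $m$, and otherwise $w(t)\le m$ is bounded. For $\ell=d+1$, we obtain $\vartheta(t)M^{C-a}\le\vartheta(t)M^{-6}$ once $a$ is large. For $\ell\le d$, the same bound holds once $C_2$ is large in terms of $a$.

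\smallskip
\emph{Case 2: $\sigma_r(X)<tM^{-a}$.}
There is an integer $\nu\ge a$ such that $\lambda=tM^{-\nu}$ satisfies
\[
 \lambda/M<\max(\sigma_r(X),\sqrt\gamma)\le\lambda .
\]
Let $j\ge1$ be the number of $i\le r$ with $\sigma_i(X)<\eta$. Obtain $Z$ from $X_r$ by raising these singular values to $\eta$. Then $X_r-Z$ has rank at most $j$ and norm at most $M\eta\le tM^{-2}$. Approximate it by an element $E$ of a $\lambda$-net of such matrices, of size $M^{Cjm}$. For $i\le r$, we have $\eta\le M^{14}(\sigma_i(X)^2+\gamma)^{1/2}$. Thus
\[
 \Pi(Z)\le e^{1/m}M^{14j}\,\Pi(X_0),\qquad\sigma_{r-j+1}(Z)\le\eta .
\]
On $\Omega^+$, we have $\|Z-X_0\|\le t(1+4M^{-2})$. Hence \eqref{vol2} applies to $\phi=\mathbf 1_{\Omega^+}$, and this time we take $p=n$.

Given $A$, the matrix $R\in\R^{r\times m}$ has independent Gaussian entries of variance $v^2$. Its singular values are those of $Z$. If $\sigma_{r-j+1}(R)\le2\eta$, then $\|x^TR\|\le2\eta\|x\|$ on a $j$-dimensional subspace of $\R^r$. By choosing a maximal minor, this subspace has a basis whose entries are bounded by $1$ in modulus and which forms the identity on some $j$ coordinates. Each of the corresponding $j$ rows of $R$ is then within $2\sqrt r\,\eta$ of the span of the remaining $r-j$ rows. That span has codimension at least $b$. Conditioning on it, and summing over the choices of rows, gives
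\[
 \PP\big(\sigma_{r-j+1}(R)\le2\eta\mid A\big)\le r^j(2\sqrt r\,\eta/v)^{jb}\le M^{Cjm-\nu jb}.
\]
Furthermore, $(\tau/t)^{\ell-d}\le M^{\nu k}\le M^{\nu b/12}$. Using Lemma~\ref{moments}(i) and summing over the nets, we bound the probability of this case by
\[
 \vartheta(t)\sum_{j\ge1}\sum_{\nu\ge a}M^{Cjm-\nu jb/12}.
\]
As $b\ge\beta m$, this is at most $\vartheta(t)M^{-6}$ for large $a$. We now fix $a$.

\smallskip
\emph{Case 3: $\sigma_r(X)\ge tM^{-a}$ and $\sigma_{r+1}(X)>tM^{-a-13}$.}
Take $\lambda=tM^{-a-13}$ and $Z=X_r$. Let $j\ge1$ be the number of $i>r$ with $\sigma_i(X)>\lambda$. The corresponding part of the singular value decomposition has rank $j$ and norm at most $\|X-X_r\|\le\|X-X_0\|\le2t$. Approximate it by an element $E$ of a $\lambda$-net of size $M^{Cajm}$. By \eqref{adm},
\[
 \Pi(Z)\le e^{1/m}(\sqrt\gamma/\lambda)^j\,\Pi(X_0)\le e^{1/m}M^{(a+13-a')j}\,\Pi(X_0).
\]
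We use \eqref{vol1} with $p=m$, and $(\tau/t)^{\ell-d}\le M^{(a+7)m}$. The probability of this case is at most $\vartheta(t)\sum_{j\ge1}M^{Cajm-a'jb}$. This is below $\vartheta(t)M^{-6}$ for large $a'$.
\end{proof}

For any $t_0\ge s_rM^{-8}$ and $t_i=t_0(1+M^{-2})^i$, the bound $\vartheta(t)\le\min(1,s_rM/t)^{1/6}$ gives
\begin{equation}\label{sum}
 \sum_{i\ge0}3\vartheta(t_i)M^{-6}\le CM^{-4}\log M\le M^{-2}.
\end{equation}

\subsection{Local behavior}

\begin{lemma}\label{local}
Suppose that $\|\cL\|_2\le M^2$ and that $\|\cL H\|\ge M^{-5}\|H\|$ for all $H\in T_{X_0}$. Let $h:=\|X-X_0\|\le s_rM^{-8}$.
\begin{enumerate}
\item[(i)] If $(X,\gamma)$ is admissible, then $h\le M^9\sqrt\gamma$.
\item[(ii)] If $\cL X=\cL X_0$ and $f_\gamma(X)\le f_\gamma(X_0)$, then $h\le\rho:=M^{16}\gamma/s_r$.
\item[(iii)] If $\gamma\le s_r^2M^{-50}$, then $f_\gamma$ is strictly convex on the feasible part of the closed ball of radius $\rho$ around $X_0$.
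\end{enumerate}
\end{lemma}

\begin{proof}
For every matrix $H$, the assumptions give
\begin{equation}\label{split}
 \|H\|\le M^5\|\cL H\|+2M^7\|(I-P_{X_0})H\| .
\end{equation}
Put $\varepsilon=\|X-X_r\|\le h$. Since $\|X_r-X_0\|\le2h$, the bound \eqref{curv} shows that $\|(I-P_{X_0})(X-X_0)\|\le\varepsilon+4h^2/s_r$. We insert this into \eqref{split} and absorb the quadratic term:
\begin{equation}\label{hbound}
 h\le2M^5\|\cL(X-X_0)\|+4M^7\varepsilon .
\end{equation}
Note also that $\sigma_i(X)\ge s_i(1-h/s_r)$ for $i\le r$.

(i) By \eqref{adm}, $1+\varepsilon^2/\gamma\le e^{2/m}(1-h/s_r)^{-2r}\le3$. Now use \eqref{hbound}.

(ii) Here $1+\varepsilon^2/\gamma\le(1-h/s_r)^{-2r}\le1+4rh/s_r$. So \eqref{hbound} gives $h^2\le64rM^{14}\gamma h/s_r$.

(iii) Let $W_1=(XX^T+\gamma I)^{-1}$ and $W_2=(X^TX+\gamma I)^{-1}$. Using $I-X^TW_1X=\gamma W_2$, one finds
\[
 \nabla^2f_\gamma(X)[H,H]=2\gamma\tr(H^TW_1HW_2)-2\tr\big((X^TW_1H)^2\big).
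\]
On the ball, $\sigma_{r+1}(X)\le\rho\le\sqrt\gamma$. The first term is therefore at least $\|(I-P_{X_r})H\|^2/(2\gamma)$. For $H\in\ker\cL$, \eqref{split} and \eqref{curv} give $\|(I-P_{X_r})H\|\ge M^{-8}\|H\|$. Finally, $\|X^TW_1\|_2\le\max(2/s_r,\rho/\gamma)=M^{16}/s_r$. Hence, for $0\ne H\in\ker\cL$,
\[
 \nabla^2f_\gamma(X)[H,H]\ge\Big(\frac{M^{-16}}{2\gamma}-\frac{2M^{32}}{s_r^2}\Big)\|H\|^2>0 .\qedhere
\]
\end{proof}

\subsection{Error bounds for global minimizers}\label{sec:main}

\begin{theorem}\label{main}
For every $\beta\in(0,1)$, there is a constant $C$ with the following property. Let $n,m,r$ satisfy \eqref{dims}, let $d=r(n+m-r)$, and let $\cL:\R^{n\times m}\to\R^\ell$ be Gaussian. Fix $X_0\in\R^{n\times m}$ and $\delta\in(0,1)$. Put $y=\cL(X_0)$ and $\kappa=(m/\delta)^C$.
\begin{enumerate}
\item[(i)] Let $\ell\ge d+1$, and let $X_0$ have rank $r$. With probability at least $1-\delta$, for all $0<\gamma\le\sigma_r(X_0)^2/\kappa^2$, the function $f_\gamma$ has exactly one global minimizer $X_\gamma$ on $\cL^{-1}(y)$, and
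\[
 \sigma_{r+1}(X_\gamma)\le\|X_\gamma-X_0\|\le\frac{\kappa\gamma}{\sigma_r(X_0)} .
\]
\item[(ii)] Let $\ell\ge d+1$, let $X_0$ be arbitrary, and fix $\gamma>0$ with $\gamma\ge m\sum_{i>r}\sigma_i(X_0)^2$. With probability at least $1-\delta$, every $X$ with
\[
 \|\cL(X)-y\|\le\sqrt\gamma\qquad\text{and}\qquad f_\gamma(X)\le f_\gamma(X_0)+1/m
\]
satisfies $\|X-X_0\|\le\kappa\sqrt\gamma$.
\item[(iii)] Let $\ell=d-k$, where $k\ge0$ and $(k+1)\log\kappa\le m$, and let $X_0$ have rank $r$. With probability at least $1-\delta$, for all $0<\gamma\le\sigma_r(X_0)^2/\kappa^2$, every global minimizer $X_\gamma$ of $f_\gamma$ on $\cL^{-1}(y)$ satisfies
\[
 \|X_\gamma-X_0\|^2\le\frac{(k+1)\log\kappa}{d}\,\|X_0\|^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $M=M_0m/\delta$. Since $m/\delta\ge2$, any fixed power of $M$ is at most $\kappa$ when $C$ is large. Minimizers exist because $f_\gamma$ is coercive.

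For (i) and (ii), we apply the preceding results to the first $d+1$ measurements only. Admissibility refers to these, and we denote them by $\cL$ again. If the least singular value of $\cL|_{T_{X_0}}$ is below $M^{-5}$, then one of its $d$ columns is within $\sqrt d\,M^{-5}$ of the span of the others. This has probability at most $d^{3/2}M^{-5}\le M^{-2}$.

Combine this with Lemma~\ref{typical} and with \eqref{sum} for $t_0=s_rM^{-8}$. With probability at least $1-3M^{-2}\ge1-\delta$, the assumptions of Lemma~\ref{local} on $\cL$ hold, and no shell $t_i$ contains a pair as in Proposition~\ref{shell}. On this event,
\begin{equation}\label{core}
 \|X-X_0\|\le2M^{a'}\sqrt\gamma\qquad\text{for all admissible }(X,\gamma).
\end{equation}
Indeed, Lemma~\ref{local}(i) covers $\|X-X_0\|\le t_0$. Any other $X$ lies in a shell $t_i$, and then $\sqrt\gamma>t_iM^{-a'}$.

(i) Let $\sqrt\gamma\le s_rM^{-a'-9}$. Every global minimizer is admissible, so by \eqref{core} it lies within $s_rM^{-8}$ of $X_0$. Lemma~\ref{local}(ii) gives the error bound, and Lemma~\ref{local}(iii) gives uniqueness.

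(ii) Let $\widetilde X_0$ be the rank $r$ matrix with the leading singular vectors of $X_0$ and the singular values $(\sigma_i(X_0)^2+\gamma)^{1/2}$, $i\le r$. Then
\[
 \|\widetilde X_0-X_0\|^2\le m\gamma,\qquad\gamma^{r-n}\exp f_\gamma(X_0)\le e^{1/m}\,\Pi(\widetilde X_0)^2 .
\]
If $\|\cL\|_2\le M^2$, every $X$ in question is thus admissible with respect to $\widetilde X_0$. Apply \eqref{core} with $\widetilde X_0$ in place of $X_0$.

(iii) For large $C$, the assumption implies $k\le b/12$ and $C_2(k+1)\log M\le m$. We have $w(t)\ge\min(1,\sum_iw_i)$. From $\sum_is_i^{-2}\ge r^2/\|X_0\|^2$ and $d\le2rm$, it follows that
\[
 m\sum_iw_i\ge\frac{\beta d\,t^2}{4\|X_0\|^2}.
\]
So Proposition~\ref{shell} applies to all $t\ge t_0$, where
\[
 t_0^2:=\frac{4C_2(k+1)\log M}{\beta d}\,\|X_0\|^2\ge\frac{s_r^2}{M^2}.
\]
By \eqref{sum}, with probability at least $1-2M^{-2}$, all admissible pairs with $\sqrt\gamma\le s_rM^{-a'-1}$ satisfy $\|X-X_0\|<t_0$. This includes all minimizers in the stated range.
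\end{proof}

\begin{corollary}\label{noise}
Let $\ell\ge d+1$, let $X_0$ be arbitrary and let $\varepsilon>0$. Put $\gamma=4\varepsilon^2+m\sum_{i>r}\sigma_i(X_0)^2$. With probability at least $1-\delta$, for all $y'$ with $\|y'-\cL(X_0)\|\le\varepsilon$, every minimizer $X$ of $f_\gamma$ subject to $\|\cL(X)-y'\|\le\varepsilon$ satisfies
\[
 \|X-X_0\|\le\kappa\Big(2\varepsilon+\sqrt m\,\Big(\sum_{i>r}\sigma_i(X_0)^2\Big)^{1/2}\Big).
\]
\end{corollary}

\begin{proof}
The matrix $X_0$ is feasible and $\|\cL(X-X_0)\|\le2\varepsilon\le\sqrt\gamma$. Apply Theorem~\ref{main}(ii).
\end{proof}

The noise may depend on $\cL$ here, just as the perturbation in Proposition~\ref{spurious} does.

\subsection{Optimality of the measurement count}

\begin{proposition}\label{sharp}
Let $X_0$ have rank $r$ and let $1\le\ell\le d$. With positive probability, $X_0$ is not a limit of global minimizers for $\gamma\searrow0$. Thus, for small $\delta$, Theorem~\ref{main}(i) fails for such $\ell$, whatever the value of $\kappa$.
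\end{proposition}

\begin{proof}
Choose $Z\in\cM$ whose column and row spaces are orthogonal to the leading singular vectors of $X_0$, scaled so that $\Pi(Z)<\Pi(X_0)$. Then $Z-X_0\notin T_Z$. So some operator annihilates $Z-X_0$ and maps $T_Z$ onto $\R^\ell$. By the implicit function theorem, every nearby operator admits a feasible $Z'\in\cM$ with $\Pi(Z')<\Pi(X_0)$. For this open set of operators, \cite[Theorem 2.4]{Kr21} excludes $X_0$ as a limit.
\end{proof}

\section{Conclusions and outlook}
For Gaussian measurements, the asymptotic behavior of log-det minimizers sets in at an inverse polynomial value of $\gamma$, down to the least number of measurements that guarantees recovery. The product of singular values only breaks ties in the limit theorem. At positive $\gamma$, it removes the spurious near-solutions and thereby makes the problem globally stable.

We have made no attempt to optimize the exponent $C$, and the proof gives a large value. We do not know whether the logarithm in Theorem~\ref{main}(iii) is needed. The results concern global and nearly global minimizers, and they do not assert that iteratively reweighted least squares finds them. Sampling operators would require a different argument, since Section~\ref{sec:count} relies on rotation invariance.

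\appendix
\section{Remaining proof}\label{app}
\begin{proof}[Proof of Proposition~\ref{spurious}]
We use the second moment method. Assume $X_0=e_1e_1^T$ and condition on $y$. For unit vectors $x,z\perp e_1$, decompose
\[
 \cL(xz^T)=\zeta(x,z)\,y/\|y\|+\xi(x,z),\qquad\xi(x,z)\in y^\perp .
\]
The Gaussian fields $\zeta$ and $\xi$ are independent. The field $\xi$ has $2n-1$ independent components, each with covariance $\langle x,x'\rangle\langle z,z'\rangle$.

Let $\varepsilon=e^{-n/40}$ and $\theta=(1+\varepsilon^2)^{-1}$. Let $V$ be the average of $\exp(-\|\xi(x,z)\|^2/(2\varepsilon^2))$ over the two spheres. Gaussian integration gives
\[
 \EE V=(1+\varepsilon^{-2})^{-(2n-1)/2},\qquad\frac{\EE V^2}{(\EE V)^2}=\EE\,(1-\theta^2q_1^2q_2^2)^{-(2n-1)/2}.
\]
Here $q_1,q_2$ are independent with density $c_n(1-q^2)^{(n-4)/2}$ on $[-1,1]$, and $c_n\sim\sqrt{n/(2\pi)}$. We use the inequalities
\[
 (1-\theta^2q_1^2q_2^2)^2\ge(1-\theta^2q_1^4)(1-\theta^2q_2^4),\qquad\frac{1-q^2}{1-\theta^2q^4}\le\frac1{1+q^2}.
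\]
They show that the ratio of moments is at most the square of
\[
 c_n\int_{-1}^1(1+q^2)^{-(n-4)/2}(1-\theta^2q^4)^{-7/4}\,dq .
\]
The part with $|q|\le1/2$ tends to $1$, by dominated convergence after scaling $q$ by $\sqrt n$. The rest is $\mathcal O(\sqrt n\,(4/5)^{n/2}\varepsilon^{-7/2})$, which tends to $0$.

By Chebyshev's inequality, $V\ge\EE V/2$ with probability tending to $1$. In that case,
\[
 \min_{x,z}\|\xi(x,z)\|^2\le2\varepsilon^2\log(2/\EE V)=\mathcal O(n^2\varepsilon^2).
\]
Select a minimizing pair $(x,z)$ measurably from $\xi$. Then $\zeta=\zeta(x,z)$ is standard normal, so $|\zeta|\ge1/n$ with probability tending to $1$. The matrix $Z=(\|y\|/\zeta)\,xz^T$ is orthogonal to $X_0$, and $\|\cL(Z)-y\|=\mathcal O(n^2\varepsilon)\|y\|$. For large $n$, this is at most $e^{-n/50}\|y\|$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AW} J.-M. Aza\"is and M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}, Wiley, 2009.

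\bibitem{BGMV} P. Breiding, F. Gesmundo, M. Micha{\l}ek, and N. Vannieuwenhoven, \emph{Algebraic compressed sensing}, Appl. Comput. Harmon. Anal., 65 (2023); arXiv:2108.13208.

\bibitem{CP} E. J. Cand\`es and Y. Plan, \emph{Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements}, IEEE Trans. Inform. Theory, 57 (2011); arXiv:1001.0339.

\bibitem{CRPW} V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, \emph{The convex geometry of linear inverse problems}, Found. Comput. Math., 12 (2012), pp.~805--849.

\bibitem{Eat} M. L. Eaton, \emph{Group Invariance Applications in Statistics}, Institute of Mathematical Statistics, 1989.

\bibitem{ENP} Y. C. Eldar, D. Needell, and Y. Plan, \emph{Uniqueness conditions for low-rank matrix recovery}, Appl. Comput. Harmon. Anal., 33 (2012); arXiv:1103.5479.

\bibitem{FHB} M. Fazel, H. Hindi, and S. P. Boyd, \emph{Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices}, in Proc. American Control Conference, 2003, pp.~2156--2162.

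\bibitem{Kr21} S. Kr\"amer, \emph{Asymptotic log-det rank minimization via (alternating) iteratively reweighted least squares}, arXiv:2106.14644, 2021.

\bibitem{Kr25} S. Kr\"amer, \emph{Affine rank minimization via asymptotic log-det iteratively reweighted least squares}, J. Mach. Learn. Res., 26(92) (2025), pp.~1--44.

\bibitem{LLB} Y. Li, K. Lee, and Y. Bresler, \emph{Optimal sample complexity for stable matrix recovery}, arXiv:1602.04396, 2016.

\bibitem{MF} K. Mohan and M. Fazel, \emph{Iterative reweighted algorithms for matrix rank minimization}, J. Mach. Learn. Res., 13 (2012), pp.~3441--3473.

\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{XW} B. Xin and D. Wipf, \emph{Exploring algorithmic limits of matrix rank minimization under affine constraints}, arXiv:1406.2504, 2014.

\end{thebibliography}
\end{document}
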